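# A SHORT PROOF OF THE BROWNIAN BRIDGE LIMIT FOR THE POSTERIOR OF A FINITE POPULATION

Claude

*Autonomous unpublished manuscript*

Consider a finite population with values in $[0,1]^q$ and a fixed Dirichlet-multinomial prior. Suppose that the numbers of sampled and unsampled units both tend to infinity, at any relative rate, and that the sample distribution converges weakly to a law with a continuous distribution function. Lo (1986) showed that the centered and rescaled population distribution function then converges, given the sample, to a Brownian bridge. An elementary proof of this theorem is given. Grouping the unsampled units into the families of a Pólya urn turns the posterior into a weighted sum of independent point masses. One count of quadruples controls the weights, and Taylor's formula and Lévy's reflection inequality complete the argument.

*AMS subject classifications.* Primary 62G30; secondary 60F17, 62D05.

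*Key words and phrases.* Finite population, Pólya urn, random partition, weighted empirical process, Brownian bridge.

**1. Introduction.** Lo (1986, Theorem 3.1) obtained a Brownian bridge limit for the posterior of a finite population distribution function under a Dirichlet-multinomial prior. His proof takes the finite-dimensional limits from Scott (1971), and tightness from an extension of the multiparameter criterion of Bickel and Wichura (1971). Verifying that criterion is the main labor. It requires the conditional law of one cell count given another, and the central moments of the beta-binomial law up to order four.

Several later results are close to this one. Lo (1988) developed a Bayesian bootstrap for finite populations. Mason and Newton (1992) and Praestgaard and Wellner (1993) proved general limit theorems for exchangeably weighted bootstraps of iid data, using the theory of rank statistics and of empirical processes. Borovkov (2019) and Dean (2022) treated urns with finitely many colors and a growing initial composition. Hu and Zhang (2020) obtained Brownian bridge limits for stick-breaking priors, which are also randomly weighted sums of iid point masses, mainly by the method of moments.

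This note proves Lo's theorem in full: for every $q$, every relative growth rate, and every sequence of samples satisfying his hypothesis. The idea is to work with the families of the urn instead of the cell counts. All the dependence is then carried by the family sizes, which involve neither the observed values nor the geometry of the cube. Section 2 shows that the variance of the sum of their squares is at most the expected sum of their fourth powers, and bounds the latter by counting. Section 3 derives both the finite-dimensional limits and the uniform control of the paths from this one estimate. The proof does not use Scott's theorem, the Bickel–Wichura criterion, chaining, or any limit theorem for empirical or Dirichlet processes.

The devices themselves are classical. The family representation goes back to Blackwell and MacQueen (1973), Ewens (1972) and Antoniak (1974). Symmetrization was applied to weighted empirical processes by Marcus and Zinn (1984). Maximal inequalities were iterated over coordinates by Wichura (1969) and Paranjape and Park (1973). The contribution here is the reduction of Lo's theorem to these devices through Lemma 2.1.

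**2. The posterior distribution as a weighted sample.** Let $R=[0,1]^q$, and let $\alpha$ be a fixed measure on $R$ with total mass $a\in(0,\infty)$. Under the Dirichlet-multinomial prior, the population variables $X_1,\dots,X_N$ are a sample from a Dirichlet process with index measure $\alpha$. By Ferguson (1973) and Blackwell and MacQueen (1973), they are exchangeable and

$$
P\{X_{i+1}\in\cdot\mid X_1,\dots,X_i\}=\frac{\alpha+\sum_{s\le i}\delta_{X_s}}{a+i}. \tag{2.1}
$$

We may therefore take the sample to be $X_1,\dots,X_n$. Let $\hat F_n$ and $H_N$ be the empirical distributions of the sample and of the population, and put

$$
m=N-n,\qquad \theta=a+n,\qquad G_n=\frac{\alpha+n\hat F_n}{\theta}.
$$

From now on all probabilities are conditional on the sample, so $G_n$ is nonrandom.

DEFINITION 2.1. Divide $\{1,\dots,m\}$ into *families* as follows. Once $i\ge0$ indices have been placed, the next one starts a new family with probability $\theta/(\theta+i)$, and joins any given family of current size $w$ with probability $w/(\theta+i)$. Let $w_1,\dots,w_K$ be the final sizes, in order of appearance.

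This is the Chinese restaurant process. Multiplying the successive probabilities shows that a given partition has probability $\theta^K\prod_j(w_j-1)!\big/\prod_{i=0}^{m-1}(\theta+i)$. Its law is thus invariant under permutations of $\{1,\dots,m\}$.

PROPOSITION 2.1. *Let $Z_1,Z_2,\dots$ be iid $G_n$ and independent of the families. Then the posterior law of $\sum_{i>n}\delta_{X_i}$ is the law of $\sum_jw_j\delta_{Z_j}$.*

PROOF. Give every member of the $j$th family the value $Z_j$. Conditionally on the families and the values $x_1,\dots,x_i$ of the first $i$ indices, the next value has law $(\theta G_n+\sum_{s\le i}\delta_{x_s})/(\theta+i)$. This is the rule (2.1) for $X_{n+i+1}$. □

Define

$$
c_j=\Big(\frac{n}{mN}\Big)^{1/2}w_j,\qquad V=\sum_jc_j^2,\qquad \eta=\frac1m+\frac1n=\frac{N}{mn}.
$$

LEMMA 2.1. *For all $m,n\ge1$,*

$$
EV=\frac{n(N+a)}{N(n+a+1)},\qquad \operatorname{var}V\le E\sum_jc_j^4\le6\eta. \tag{2.2}
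$$

*In particular, $V\to1$ in $L^2$ as $m,n\to\infty$.*

PROOF. By permutation invariance, $r$ given distinct indices lie in one family with probability

$$
p_r=\prod_{i=1}^{r-1}\frac{i}{\theta+i}\le\frac{(r-1)!}{n^{r-1}}.
$$

The sums $\sum w_j^2$ and $\sum w_j^4$ count the ordered pairs and quadruples, with repetitions allowed, that lie in one family. Hence $E\sum w_j^2=m+m(m-1)/(\theta+1)$, which gives $EV$. There are at most $m$, $7m^2$, $6m^3$ and $m^4$ quadruples with one, two, three and four distinct entries, so

$$
E\sum_jw_j^4\le m+\frac{7m^2}{n}+\frac{12m^3}{n^2}+\frac{6m^4}{n^3}\le6m\Big(\frac Nn\Big)^3 .
$$

This is the last inequality in (2.2).

Write $s\sim t$ when $s$ and $t$ are in the same family. The variance bound follows by summing over all quadruples the inequality

$$
\operatorname{cov}(I_{[s\sim t]},I_{[u\sim v]})\le P\{s\sim t\sim u\sim v\}. \tag{2.3}
$$

To check (2.3), note that the covariance vanishes if $s=t$ or $u=v$. If the two pairs share an index, the product of the indicators is the indicator of the event on the right. If all four indices are distinct, then

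$$
P\{s\sim t,\ u\sim v\}=p_4+\frac1{\theta+1}\cdot\frac{\theta}{\theta+2}\cdot\frac1{\theta+3}\le p_4+p_2^2. \qquad\square
$$

**3. The large-sample limit.** For a signed measure $\mu$ on $R$, write $\mu(x)=\mu((0,x])$, where $(0,x]=\prod_i(0,x_i]$. Let $\|\cdot\|$ be the supremum norm on $R$. The process to be studied is

$$
Y_{mn}=\Big(\frac{nN}{m}\Big)^{1/2}(H_N-\hat F_n)=\Big(\frac{n}{mN}\Big)^{1/2}\Big(\sum_{i>n}\delta_{X_i}-m\hat F_n\Big).
$$

The measures $G_n$ and $\hat F_n$ differ by at most $a/n$ on every set. By Proposition 2.1, we may therefore realize $Y_{mn}$ so that

$$
\|Y_{mn}-W\|\le an^{-1/2},\qquad\text{where}\quad W=\sum_jc_j(\delta_{Z_j}-G_n). \tag{3.1}
$$

We first bound $W$ on a Borel set $A\subset(0,1]^q$, using the seminorm $\|\mu\|_A=\sup_x|\mu(A\cap(0,x])|$.

LEMMA 3.1. *For every such $A$,*

$$
E\|W\|_A^4\le48\cdot2^q\,G_n(A)\,\{6\eta+G_n(A)\,EV^2\}.
$$

PROOF. Let $\varepsilon_j$ be independent fair signs. Lévy's inequality states that, for finitely many vectors $v_j$ in a normed space and $t\ge0$,

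$$
P\Big\{\max_r\Big\|\sum_{j\le r}\varepsilon_jv_j\Big\|>t\Big\}\le2P\Big\{\Big\|\sum_j\varepsilon_jv_j\Big\|>t\Big\}.
$$

(Reverse all signs after the first partial sum of norm greater than $t$. This preserves the law. That partial sum is the average of the old and new totals, so one of them has norm greater than $t$.)

Fix finitely many numbers $b_j$ and points $z_j\in R$. For $0\le i\le q$, put

$$
M_i=\sup_{x\in R}\Big|\sum_j\varepsilon_jb_j\prod_{l\le i}I_{[z_{jl}\le x_l]}\Big|.
$$

For $i\ge1$, number the points by increasing $i$th coordinate. The condition $z_{ji}\le x_i$ then selects an initial segment. Lévy's inequality for the functions $v_j(x)=b_j\prod_{l<i}I_{[z_{jl}\le x_l]}$ gives $P\{M_i>t\}\le2P\{M_{i-1}>t\}$. Consequently,

$$
EM_q^4\le2^qE\Big(\sum_j\varepsilon_jb_j\Big)^4\le3\cdot2^q\Big(\sum_jb_j^2\Big)^2. \tag{3.2}
$$

Now take the signs, and a copy $(Z_j')$ of $(Z_j)$, independent of each other and of everything else. By Jensen's inequality, the symmetry of $\delta_{Z_j}-\delta_{Z_j'}$, and the triangle inequality,

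$$
E\|W\|_A^4\le E\Big\|\sum_j\varepsilon_jc_j(\delta_{Z_j}-\delta_{Z_j'})\Big\|_A^4\le16\,E\Big\|\sum_j\varepsilon_jc_j\delta_{Z_j}\Big\|_A^4 .
$$

Apply (3.2) conditionally, with $z_j=Z_j$ and $b_j=c_jI_A(Z_j)$. The result then follows from (2.2) and

$$
E\Big(\sum_jc_j^2I_A(Z_j)\Big)^2\le G_n(A)\,E\sum_jc_j^4+G_n(A)^2EV^2. \qquad\square
$$

Let $F$ be a probability on $R$. We call $F$ continuous if its distribution function on $\mathbb R^q$ is continuous, that is, if its marginals $F_1,\dots,F_q$ have no atoms. Let $B$ be the centered Gaussian process with covariance $F(x\wedge y)-F(x)F(y)$, where $\wedge$ is the coordinatewise minimum.

For continuous $F$ we take, as usual, a version of $B$ with continuous paths. One is $B^*(F_1(x_1),\dots,F_q(x_q))$, where $B^*$ is the corresponding process for the copula of $F$. Indeed, $E\{B^*(u)-B^*(v)\}^2\le\sum_i|u_i-v_i|$, so Kolmogorov's continuity theorem applies to the Gaussian process $B^*$.

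THEOREM 3.1 (Lo). *Let $F$ be continuous. Along any sequence of populations and samples for which $m\to\infty$, $n\to\infty$ and $\hat F_n\to F$ weakly, the posterior law of $Y_{mn}$ converges weakly to the law of $B$ in the Skorohod space $D[0,1]^q$.*

PROOF. By (3.1), it suffices to treat $W$. Rectangles have $F$-null boundaries, so $G_n(A)\to F(A)$ for every rectangle $A$.

*Finite-dimensional distributions.* Let $f=\sum_r\lambda_rI_{(0,x^{(r)}]}$ be a finite linear combination, and put $\xi_j=f(Z_j)-\int f\,dG_n$. These variables are centered and uniformly bounded. Their variance $\sigma_n^2$ tends to $\sigma^2=\operatorname{var}\sum_r\lambda_rB(x^{(r)})$. Taylor's formula, applied to the characteristic functions of $\xi_1$ and of $N(0,\sigma_n^2)$, gives

$$
|Ee^{\mathrm it\xi_1}-e^{-\sigma_n^2t^2/2}|\le C|t|^3\qquad(t\in\mathbb R),
$$

where $C$ depends only on $f$. Given the families, $\int f\,dW=\sum c_j\xi_j$ has independent terms. Comparing the products of characteristic functions factor by factor, and then using the Cauchy–Schwarz inequality and (2.2), we get

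$$
\big|Ee^{\mathrm i\int f\,dW}-Ee^{-\sigma_n^2V/2}\big|\le C\,E\sum_jc_j^3\le C(6\eta\,EV)^{1/2}\to0 .
$$

Since $V\to1$ in probability, $Ee^{\mathrm i\int f\,dW}\to e^{-\sigma^2/2}$. The $\lambda_r$ are arbitrary, so the finite-dimensional distributions of $W$ converge to those of $B$.

*Approximation on a grid.* Let $\pi_k$ round each coordinate down to a multiple of $1/k$. Let $\mathcal A_k$ consist of the $qk$ slabs

$$
\{z\in(0,1]^q:(l-1)/k<z_i\le l/k\},\qquad 1\le i\le q,\quad 1\le l\le k .
$$

Move from $\pi_kx$ to $x$ one coordinate at a time. Each nontrivial step changes $W$ by $W(A\cap(0,y])$, where $A$ is a slab and $y$ is the point reached. Hence $\|W-W\circ\pi_k\|\le q\max_{A\in\mathcal A_k}\|W\|_A$. Sum the bound of Lemma 3.1 over the slabs and use $\sum_AG_n(A)\le q$. Since $\eta\to0$ and $EV^2\to1$,

$$
\limsup_{m,n\to\infty}E\|W-W\circ\pi_k\|^4\le48\cdot2^qq^5\max_{A\in\mathcal A_k}F(A). \tag{3.3}
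$$

The right side tends to zero as $k\to\infty$, because the marginal distribution functions of $F$ are uniformly continuous.

Finally, let $\phi$ be bounded and 1-Lipschitz for the Skorohod metric. That metric is at most the uniform distance, so

$$
|E\phi(W)-E\phi(B)|\le E\|W-W\circ\pi_k\|+|E\phi(W\circ\pi_k)-E\phi(B\circ\pi_k)|+E|\phi(B\circ\pi_k)-\phi(B)| .
$$

For fixed $k$ the middle term tends to zero, since $\phi(W\circ\pi_k)$ is a bounded continuous function of finitely many values of $W$. Take the upper limit in $m,n$, and then let $k\to\infty$. The first term vanishes by (3.3), and the last by the continuity of $B$ and bounded convergence. Thus $E\phi(W)\to E\phi(B)$ for every such $\phi$, which is weak convergence. □

The limits behind Lo's Bayes band for $H_N$ and his interval for the population mean follow at once.

COROLLARY 3.1. *Let $q=1$, let $\bar X$ be the sample mean, and let $\sigma^2$ be the variance of $F$. Under the hypotheses of Theorem 3.1, and given the sample,*

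$$
P\{\|Y_{mn}\|>\lambda\}\to2\sum_{j\ge1}(-1)^{j+1}e^{-2j^2\lambda^2}\qquad(\lambda>0),
$$

*and $(nN/m)^{1/2}\{\int s\,H_N(ds)-\bar X\}$ converges in law to $N(0,\sigma^2)$.*

PROOF. The supremum norm is continuous on $D[0,1]$, and $\|B\|$ has the Kolmogorov distribution. For the second statement, repeat the finite-dimensional step above with $f(s)=s$. The error in replacing $Y_{mn}$ by $W$ is again at most $an^{-1/2}$. □

**4. Concluding remarks.** If $m^2/n\to0$, then with probability tending to one all families are singletons, and $W$ is $(n/N)^{1/2}$ times the ordinary empirical process of $m$ iid draws from $G_n$. Theorem 3.1 therefore contains a $q$-dimensional theorem of Donsker type, which any proof must establish or quote. Section 3 establishes it directly, and the only extra cost of the finite population problem is Section 2.

The estimates depend on $\alpha$ only through its mass $a$. The same proof thus gives Theorem 3.1 when $\alpha$ varies with $m$ and $n$, provided $a=o(n^{1/2})$.

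## REFERENCES

ANTONIAK, C. E. (1974). Mixtures of Dirichlet processes with applications to Bayesian nonparametric problems. *Ann. Statist.* **2** 1152–1174.

BICKEL, P. J. and WICHURA, M. J. (1971). Convergence criteria for multiparameter stochastic processes and some applications. *Ann. Math. Statist.* **42** 1656–1670.

BLACKWELL, D. and MACQUEEN, J. B. (1973). Ferguson distributions via Pólya urn schemes. *Ann. Statist.* **1** 353–355.

BOROVKOV, K. (2019). Gaussian process approximations for multicolor Pólya urn models. arXiv:1912.09665.

DEAN, C. B. C. (2022). Functional limit theorems for Pólya urns with growing initial compositions. arXiv:2206.05138.

EWENS, W. J. (1972). The sampling theory of selectively neutral alleles. *Theoret. Population Biol.* **3** 87–112.

FERGUSON, T. S. (1973). A Bayesian analysis of some nonparametric problems. *Ann. Statist.* **1** 209–230.

HU, Y. and ZHANG, J. (2020). Functional central limit theorems for stick-breaking priors. arXiv:2011.10138.

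LO, A. Y. (1986). Bayesian statistical inference for sampling a finite population. *Ann. Statist.* **14** 1226–1233.

LO, A. Y. (1988). A Bayesian bootstrap for a finite population. *Ann. Statist.* **16** 1684–1695.

MARCUS, M. B. and ZINN, J. (1984). The bounded law of the iterated logarithm for the weighted empirical distribution process in the non-i.i.d. case. *Ann. Probab.* **12** 335–360.

MASON, D. M. and NEWTON, M. A. (1992). A rank statistics approach to the consistency of a general bootstrap. *Ann. Statist.* **20** 1611–1624.

PARANJAPE, S. R. and PARK, C. (1973). Laws of iterated logarithm of multiparameter Wiener processes. *J. Multivariate Anal.* **3** 132–136.

PRAESTGAARD, J. and WELLNER, J. A. (1993). Exchangeably weighted bootstraps of the general empirical process. *Ann. Probab.* **21** 2053–2086.

SCOTT, A. (1971). Large-sample posterior distributions for finite populations. *Ann. Math. Statist.* **42** 1113–1117.

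WICHURA, M. J. (1969). Inequalities with applications to the weak convergence of random processes with multi-dimensional time parameters. *Ann. Math. Statist.* **40** 681–687.
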